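\documentclass[12pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problemStatement}{Problem Statement}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Dc}{\mathcal{D}_{con}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{Guaranteed Reachability for Unknown Underactuated Driftless Systems on Riemannian Manifolds:\\ Sharp Short-Time Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A state is guaranteed to be reachable if every control system consistent with the available knowledge can reach it. Methods based on guaranteed velocities certify nothing when a system has fewer inputs than states and its actuated directions are unknown. We determine how much knowledge is needed in this case for driftless systems on complete Riemannian manifolds, given a Lipschitz bound and the local dynamics at finitely many states. Suppose that the true input fields are smooth, that they are independent and bracket generating of step $r\ge2$ at the initial state, and that the bound strictly exceeds their Lipschitz constant. For short horizons $T$ there is a threshold of order $T^{2-r}$. With fewer than $cT^{2-r}$ samples, however placed, only the initial state is guaranteed. With $CT^{2-r}$ suitably placed samples, one can guarantee a neighborhood of any given state that the true system reaches within time $T/2$. The upper bound rests on a controllability criterion for merely Lipschitz driftless systems which replaces Lie brackets by the endpoints of $n$ trajectories, where $n$ is the state dimension. For the nonholonomic integrator we find the threshold exactly.
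\end{abstract}

\section{Introduction}

A vehicle that loses an actuator may still reach every configuration by combining the motions that remain. A rigid body which can turn about only two axes, for instance, can attain any attitude. Such conclusions are normally drawn from Lie brackets of a known model. After damage there may be no model, and measured velocities together with a Lipschitz bound determine no bracket at all. We ask what such a vehicle can prove about its own capabilities, and how much data the proof requires.

Ornik \cite{ornik} introduced the \textit{guaranteed reachable set} (GRS), the set of states reachable by all systems that share the local dynamics at one state and obey given Lipschitz bounds. Shafa and Ornik developed its underapproximation in Euclidean space \cite{shafaTAC} and on Riemannian manifolds \cite{shafa}. These works integrate the velocities common to all consistent systems. They admit underactuation when the velocities lie in a subspace that is fixed in coordinates, which confines the system to a slice of lower dimension. The later work \cite{rpc} relies on a decoupled structure. The conclusion of \cite{shafa} suggests that knowledge from many trajectories might extend the theory to general underactuated systems.

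The primary contribution of this paper is to carry out that proposal for driftless systems and to find its cost. Let the true input fields be smooth, and let them be independent and bracket generating of step $r\ge2$ at the initial state. Let the known Lipschitz bound be strictly larger than the true constant. For small $T$ and every target other than the initial state that is reachable within time $T/2$, the least number of samples of the local dynamics which guarantees the target within time $T$ is
$$\Theta\big(T^{\,2-r}\big).$$
The exponent depends on nothing but $r$. Below the threshold, the GRS is a single point.

The sufficient number of samples is only enough to follow a bounded number of curves. Away from those curves the uncertainty can be far larger than the displacement $T^r$ produced by a bracket of length $r$, so the usual perturbation arguments do not apply. Our approach is to make the unknown system cancel its own errors. We replay one input forward and backward, choose the switching times by the mountain climbing theorem \cite{whittaker,gpy}, and repeat. This turns one small displacement into a continuous path of small displacements. It follows that the endpoints of $n$ trajectories can certify a whole ball (Theorem \ref{thm:ball}). For the lower bound, we bend the true system between the samples until it has a conserved quantity.

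Previous research on reachability from data has different objectives. Samples and Lipschitz bounds give overapproximations in \cite{djeumou}, the sample complexity of Hausdorff approximation from random endpoints is studied in \cite{liu}, and the inner approximations of \cite{elkebir} start from a known nominal reachable set. Whether data prove controllability of every consistent \textit{linear} system is decided in \cite{informativity}. In geometric control, the stability of controllability under small perturbations is classical \cite{sussmann}; using it here calls for samples that are dense in an open region. Chow's theorem has been extended to Lipschitz fields for brackets of length two \cite{rs}, and to longer brackets under correspondingly more differentiability \cite{fr}. Our criterion needs only Lipschitz continuity at every step. Its final fixed point argument follows the proof of Yamabe's theorem on arcwise connected subgroups \cite{yamabe,goto}. In the lower bound, the idea of collapsing distances smaller than $1/N$ times the current scale, for $N$ points, is borrowed from metric embeddings \cite{bartal}.

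The paper is organized as follows. Section 2 states the problem. Section 3 shows how finitely many displacements guarantee a ball, and why an arbitrary drift cannot be allowed. Section 4 determines the number of samples, and Section 5 gives examples. Longer proofs are in the Appendix.

\textbf{Notation:} $[n]$: the set $\{1,\dots,n\}$; $\|\cdot\|$: the Euclidean norm or the induced matrix norm; $e_j$: the $j$-th coordinate vector; $\B^n(a;b)$: the closed Euclidean ball with center $a$ and radius $b$; $\sigma_n(P)$: the smallest singular value of $P\in\R^{n\times n}$; $(M^n,h)$: a Riemannian manifold; $|\cdot|_h$ and $d$: its norm and distance; $\mathcal L(\gamma)$: the length of a path; $\tau_\gamma$: parallel transport along $\gamma$; $X\phi$: the derivative of a function $\phi$ along a field $X$; $[X,Y]$: the Lie bracket; $|S|$: the cardinality of $S$.

\section{Problem Statement}

Let $(M^n,h)$ be a known complete, connected Riemannian manifold. We study the system
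\begin{equation}\label{sys}
\dot x=G(x)u=\sum_{l=1}^m g_l(x)u_l,\qquad x(0)=x_0,
\end{equation}
with measurable inputs $u(t)\in\mathcal U=\B^m(0;1)$ and $m<n$.

\begin{assumption}\label{a1}
The fields $g_l$ are smooth, and $G$ has a finite Riemannian Lipschitz constant $L_*$. The vectors $g_1(x_0),\dots,g_m(x_0)$ are independent. For some $r$, the iterated brackets of the $g_l$ of length at most $r$ span $T_{x_0}M$. We take $r$ minimal and call it the step.
\end{assumption}

Since $m<n$, we have $r\ge2$. Since parallel fields commute, $L_*>0$. Assumption \ref{a1} describes the true system and cannot be used to certify anything. The available knowledge is the following.

\begin{assumption}\label{a2}
It is known that the system has no drift. A Lipschitz bound $L>L_*$ is known, and so are the values $G(x)$ on a finite sample set $S\subset M$ containing $x_0$.
\end{assumption}

\subsection{Preliminaries}

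Fix coordinates on a closed ball $B_0$ around $x_0=0$ in which $\frac12\|x-x'\|\le d(x,x')\le2\|x-x'\|$ and $\mathrm{Im}\,G(0)=\mathrm{span}(e_1,\dots,e_m)$. We use three published results. The first two hold for any smooth fields $X_1,\dots,X_m$ of step $r$ at $0$ \cite{bellaiche,jean}.

\begin{itemize}
\item[(F1)] (Ball-box theorem.) There is $c_0>0$ such that, for all small $t$, the system $\dot x=\sum_l u_lX_l(x)$, $u\in\mathcal U$, reaches every point of $\B^n(0;c_0t^r)$ from $0$ within time $t$.
\item[(F2)] (A privileged coordinate of top weight.) There is a smooth function $\phi$ near $0$ with $d\phi(0)\ne0$ and $X_{i_1}\cdots X_{i_k}\phi(0)=0$ for all indices and all $0\le k<r$.
\item[(F3)] (Mountain climbing \cite{whittaker,gpy}.) Let $b_1,b_2:[0,1]\to[0,1]$ be continuous, piecewise linear, and constant on no interval, and let both fix $0$ and $1$. Then there are continuous $\alpha,\beta:[0,1]\to[0,1]$, both fixing $0$ and $1$, with $b_1\circ\alpha=b_2\circ\beta$.
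\end{itemize}

\subsection{Lipschitz Continuity}

We use the definition adopted in \cite{shafa}, applied to all fields $G(\cdot)u$ at once.

\begin{definition}
A field of linear maps $\hat G(x):\R^m\to T_xM$ is $L$-Lipschitz if
$$|\tau_\gamma\hat G(\gamma(0))u-\hat G(\gamma(1))u|_h\le L\,\mathcal L(\gamma)$$
for all $u\in\mathcal U$ and all $\mathcal C^1$ paths $\gamma:[0,1]\to M$. It is consistent, written $\hat G\in\Dc(S)$, if it is $L$-Lipschitz and equals $G$ on $S$.
\end{definition}

Consistent systems need not be smooth. They behave alike along trajectories that stay near the samples.

\begin{lemma}\label{lem:dev}
Let $x$ and $\hat x$ be trajectories of two consistent systems under the same input. Then
$$d(x(t),\hat x(t))\le e^{Lt}\Big(d(x(0),\hat x(0))+2L\int_0^t d(x(s),S)\,ds\Big).$$
\end{lemma}

The next lemma lets us pass between $M$ and its coordinates.

\begin{lemma}\label{lem:chart}
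There are constants $V,C_0$, independent of $L$ and $S$, with the following properties. On a coordinate ball $B_L\subseteq B_0$ around $0$, independent of $S$, every consistent $\hat G$ satisfies $\|\hat G\|\le V$ and has Euclidean Lipschitz constant at most $\Lambda=C_0(L+1)$. Conversely, a matrix field $W$ supported in the interior of $B_0$, with Euclidean Lipschitz constant $\ell$, is $C_0(\ell+\sup\|W\|)$-Lipschitz on $M$.
\end{lemma}

Composing with the nearest point projection onto $B_L$ extends $\hat G$ to $\R^n$ with the same bounds $V,\Lambda$. This does not affect short trajectories starting near $0$.

\subsection{Guaranteed Reachable Set}

Let $\Rc^{\hat G}(T)$ be the set of states that $\dot x=\hat G(x)u$ can reach from $x_0$ within time $T$.

\begin{definition}
The guaranteed reachable set of the sample $S$ is
$$\Rc_S(T)=\bigcap_{\hat G\in\Dc(S)}\Rc^{\hat G}(T).$$
\end{definition}

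Guaranteed velocities give no information about this set. If $x\notin S$, adding a small bump to $G$ shows that every matrix close to $G(x)$ is the value at $x$ of a consistent system. As $m<n$, the only velocity common to all these matrices is zero. The differential inclusion of guaranteed velocities therefore never leaves $x_0$, whatever the finite set $S$.

\begin{problemStatement}
Given a target $y$ and a horizon $T$, determine the least number of samples for which $y\in\Rc_S(T)$.
\end{problemStatement}

\section{Guaranteed Displacements}

We replace velocities by the net displacements of whole trajectories. In this section $\hat G:\R^n\to\R^{n\times m}$ is any $\Lambda$-Lipschitz map with $\|\hat G\|\le V$. By Lemma \ref{lem:chart}, the results apply to every consistent system on $M$ for short times.

Let $\Fc(t)$ be the set of flow maps $\Psi:\R^n\to\R^n$ of $\dot x=\hat G(x)u$ generated by inputs of duration at most $t$. Durations add under composition. Reversing an input in time and sign shows that $\Fc(t)$ is closed under inversion. By Gr\"onwall's inequality,
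\begin{equation}\label{near}
\|\Psi(x)-\Psi(x')-(x-x')\|\le2\Lambda t\,\|x-x'\|\qquad\text{for }\Psi\in\Fc(t),\ \Lambda t\le1.
\end{equation}

\begin{definition}
A $t$-deformation of $\Psi$ is a family $\Psi_s\in\Fc(t)$, $s\in[0,1]$, such that $\Psi_0=\id$, $\Psi_1=\Psi$, and $(s,x)\mapsto\Psi_s(x)$ is continuous. Its track is the curve $s\mapsto\Psi_s(0)$.
\end{definition}

Stopping an input early gives a deformation whose track is the trajectory itself. That track may have size $Vt$ even when the displacement $\Psi(0)$ is of order $t^r$. The following lemma shrinks the track to the size of the displacement, at a bounded cost in time.

\begin{lemma}\label{lem:track}
For $n,q\in\mathbb N$ there is $K=K(n,q)\ge2$ with the following property. Let $K\Lambda t\le1$ and $\Psi\in\Fc(t)$, and let $\rho>0$ satisfy $\rho\ge\|\Psi(0)\|$ and $\rho\ge(\Lambda t)^qVt$. Then $\Psi$ has a $4^{nq}t$-deformation whose track lies in $\B^n(0;K\rho)$.
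\end{lemma}

Combining $n$ such deformations fills a ball.

\begin{theorem}\label{thm:ball}
For $n,q\in\mathbb N$ and $\kappa\in(0,1]$ there is $C_1=C_1(n,q,\kappa)\ge1$ with the following property. Let $\hat G$ be $\Lambda$-Lipschitz on $\R^n$ with $\|\hat G\|\le V$, and let $C_1\Lambda t\le1$. Suppose that the driftless system $\dot x=\hat G(x)u$ reaches each of $p_1,\dots,p_n$ from $0$ within time $t$, and that for some $\rho>0$,
$$\|p_j\|\le\rho,\qquad\sigma_n\big(\begin{bmatrix}p_1&\cdots&p_n\end{bmatrix}\big)\ge\kappa\rho,\qquad\rho\ge(\Lambda t)^qVt.$$
Then the system reaches every point of $\B^n(0;\rho)$ from $0$ within time $C_1t$.
\end{theorem}

The hypotheses involve only the bounds $V,\Lambda$ and $n$ endpoints, which can be measured. The conclusion thus holds for every system that reproduces the measurements. Since $q$ is arbitrary, the displacements may be as small as any fixed power of $t$.

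\begin{remark}\label{rem:drift}
Theorem \ref{thm:ball} is false with a drift. Let $\Sigma\subset\R^2$ consist of two circles of radius $a$, externally tangent at the origin. Let $\omega_j$ be a smooth rotational field around the center of the $j$-th circle, with curl supported in the concentric disc of radius $a/2$, circulation $a^3$ around that circle, size $O(a^2)$, and Lipschitz constant $O(a)$. Consider
$$\dot\xi=u,\qquad\dot z_1=\omega_1(\xi)^Tu+\min\{1,\mathrm{dist}(\xi,\Sigma)\},\qquad\dot z_2=\omega_2(\xi)^Tu.$$
The circles and short segments give displacements $a^3(\pm e_j+o(1))$, $j\in[4]$, in time $O(a)$. To reach $(0,0,0,a^3/2)$, however, $\xi$ must enter the second small disc, and the drift then adds at least $a^2/8$ to $z_1$. Removing this amount takes a time bounded away from zero as $a\to0$.
\end{remark}

\section{Reachable Set}

We now return to samples of the local dynamics. By Theorem \ref{thm:ball}, the samples only need to locate finitely many endpoints to within order $T^r$. By Lemma \ref{lem:dev}, a spacing of order $T^{r-1}/L$ along the corresponding trajectories achieves this. The next lemma shows that no other arrangement improves on the resulting power of $T$.

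\begin{lemma}\label{lem:integral}
Under Assumption \ref{a1} there are $C_2,T_1>0$, depending only on $(M,h,G,x_0)$, with the following property. Let $T\le T_1$, let $S\ni x_0$ have $N$ points, and let $y\ne x_0$. Then there is $\hat G$ such that $\hat G=G$ on $S$, the difference $\hat G-G$ is $C_2(NT^{r-2}+T)$-Lipschitz, and $y\notin\Rc^{\hat G}(T)$.
\end{lemma}

\begin{theorem}\label{thm:main}
Let the driftless system \eqref{sys} satisfy Assumption \ref{a1}. There are $c,C>0$, depending only on $(M,h,G,x_0)$, and for each $L>L_*$ there is $T_0>0$, such that the following hold under Assumption \ref{a2} for $0<T\le T_0$.
\begin{itemize}
\item[(i)] If $|S|\le c\,(L-L_*)\,T^{2-r}$, then $\Rc_S(T)=\{x_0\}$.
\item[(ii)] For every $y\in\Rc^G(T/2)$ there is a set $S$, lying on $n+1$ trajectories of \eqref{sys}, such that $|S|\le C\,L\,T^{2-r}$ and $\Rc_S(T)$ contains a neighborhood of $y$.
\end{itemize}
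\end{theorem}

\begin{proof}
For (i), take $c=1/(2C_2)$ and $T_0\le\min\{T_1,c(L-L_*)\}$. For each $y\ne x_0$, the system of Lemma \ref{lem:integral} is then consistent and does not reach $y$.

For (ii), let $C_1=C_1(n,r,1/4)$, and let $c_0$ be given by (F1) for the fields $g_l$. Set
$$t=\frac{T}{2C_1},\qquad\rho=c_0t^r,\qquad\Delta=\frac{\rho}{200\sqrt n\,LVT}.$$
Take $T_0\le\min\{1,1/L\}$ so small that (F1) applies, $C_1\Lambda t\le1$, $(\Lambda t)^rVt\le\rho$, and all trajectories below stay in $B_L$.

For $j\in[n]$, choose an input $u^j$ that steers the true system to $\rho e_j/2$ within time $t$. Choose an input $u^0$ that steers it to $y$ within time $T/2$. Let $S$ consist of the states of these $n+1$ trajectories at the multiples of $\Delta$. Since $LT^{2-r}\ge L_*>0$,
$$|S|\le(n+1)(1+T/\Delta)\le CLT^{2-r}.$$

Fix $\hat G\in\Dc(S)$. Along the chosen trajectories $d(x,S)\le2V\Delta$. By Lemma \ref{lem:dev}, the endpoint $p_j$ of $\hat G$ under $u^j$ satisfies
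$$\|p_j-\rho e_j/2\|\le8eLVT\Delta\le\frac{\rho}{8\sqrt n}.$$
Hence $\|p_j\|\le\rho$ and $\sigma_n([p_1\cdots p_n])\ge\rho/4$. Theorem \ref{thm:ball} gives $\B^n(0;\rho)\subseteq\Rc^{\hat G}(T/2)$.

Now let $\|y'-y\|\le\rho/16$, and apply the reversal of $u^0$ to $\hat G$, starting from $y'$. The same input takes the true system from $y$ to $0$. By Lemma \ref{lem:dev}, the endpoint $p$ for $\hat G$ satisfies $\|p\|\le4e\rho/16+\rho/8<\rho$. So $\hat G$ reaches $p$ within time $T/2$, and $u^0$ then takes it to $y'$.
\end{proof}

For $L\ge2L_*$ the two bounds agree up to a constant in both $L$ and $T$. For comparison, a grid covering $\Rc^G(T)$ at the same spacing needs at least of order $T^{m(2-r)}$ points, because the projection of that set to the first $m$ coordinates contains a ball of radius proportional to $T$.

Finitely many samples on the same number of trajectories also suffice for long horizons.

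\begin{corollary}\label{cor}
Under Assumptions \ref{a1} and \ref{a2}, let $T>0$ be arbitrary and let $y\in\Rc^G(t)$ with $t<T$. Then $y\in\Rc_S(T)$ for a finite set $S$ lying on $n+1$ trajectories of \eqref{sys}.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main}(ii) with target $x_0$, $u^0=0$, and horizon $\min\{T_0,T-t\}$. Samples on $n$ trajectories then guarantee a neighborhood of $x_0$. Sample a trajectory to $y$ so finely that, by Lemma \ref{lem:dev}, its reversed input takes every consistent system from $y$ into that neighborhood.
\end{proof}

\begin{remark}
As in \cite{shafa}, one may allow a drift in the span of the inputs. Suppose that every consistent system has a drift $\hat f(x)=\hat G(x)\hat a(x)$ with $\hat a$ continuous and $\|\hat a\|\le a_0<1$. Its velocity set contains $(1-a_0)\hat G(x)\mathcal U$. The conclusions of Theorem \ref{thm:main}(ii) and Corollary \ref{cor} then hold with the guaranteed horizon $T$ replaced by $T/(1-a_0)$.
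\end{remark}

\section{Examples}

\subsection{Rotations and Chained Systems}

On $SO(3)$, let $K_x,K_y$ generate rotations about two orthogonal axes, and consider $\dot X=u_1K_xX+u_2K_yX$. The step is $2$. By Theorem \ref{thm:main}, a number of samples that stays bounded as $T\to0$ guarantees a neighborhood of the initial attitude, including rotations about the unactuated axis.

For the chained system $\dot x_1=u_1$, $\dot x_2=u_2$, $\dot x_j=x_{j-1}u_1$ $(3\le j\le n)$, the step is $n-1$. The number of samples is therefore of order $T^{3-n}$.

\subsection{The Nonholonomic Integrator}

For the simplest system of step two, the threshold can be computed. Write $x=(\xi,z)\in\R^2\times\R$ and consider
\begin{equation}\label{heis}
\dot\xi=u,\qquad\dot z=\omega(\xi)^Tu,\qquad\omega(\xi)=\tfrac12(-\xi_2,\xi_1),\qquad x_0=0,
\end{equation}
with the Euclidean metric. Here $L_*=1/2$.

\begin{proposition}\label{prop}
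Let $L>1/2$, $N\ge2$, and $T>0$. If $\cot(\pi/N)<L-\frac1{4L}$, then $\Rc_S(T)=\{0\}$ for system \eqref{heis} whenever $|S|\le N$. If $\cot(\pi/N)>L-\frac1{4L}$, then $\Rc_S(T)$ contains a neighborhood of $0$ when $S$ is the vertex set of a sufficiently small regular $N$-gon in the plane $z=0$ with a vertex at $0$.
\end{proposition}

Thus exactly $4$ samples are needed when $L=1$, and exactly $16$ when $L=5$. The number is asymptotic to $\pi L$.

\section{Conclusion and Future Work}

Guaranteed reachability does not require guaranteed velocities. For smooth driftless systems with independent inputs of step $r$, and a Lipschitz bound above the true constant, order $T^{2-r}$ samples are necessary and sufficient to guarantee, within a short time $T$, a nontrivial target reachable in time $T/2$. If endpoints of trajectories are measured directly, $n$ suitable measurements guarantee a ball at any step.

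Several questions remain open. The constants in Theorem \ref{thm:ball} grow at least exponentially in $nq$ in our proof, and we have not tried to reduce them. The samples in Theorem \ref{thm:main}(ii) depend on the target and on trajectories of the true system, and we have not determined how many are needed to guarantee all of $\Rc^G(T/2)$ at once. As always for the GRS, membership asserts that a steering input exists and does not identify it. Finally, Remark \ref{rem:drift} shows that a general drift needs a different argument.

\section{Appendix}

\subsection{Proofs of Supporting Lemmata}

\begin{proof}[Proof of Lemma \ref{lem:dev}]
Call the two systems $\bar G$ and $\hat G$. Their difference is $2L$-Lipschitz and vanishes on $S$, so $|\bar G(x)u-\hat G(x)u|_h\le2L\,d(x,S)$. Let $\gamma$ be a minimizing geodesic from $\hat x(t)$ to $x(t)$. By the first variation of length, for almost every $t$,
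$$\frac{d}{dt}d(x,\hat x)\le|\tau_\gamma\hat G(\hat x)u-\bar G(x)u|_h\le L\,d(x,\hat x)+2L\,d(x,S).$$
Gr\"onwall's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chart}]
A field $Y$ is $L$-Lipschitz exactly when it is locally Lipschitz in coordinates and $|\nabla_{\dot\gamma}Y|_h\le L|\dot\gamma|_h$ almost everywhere along every $\mathcal C^1$ path. In coordinates, $\nabla_{\dot\gamma}Y=\frac d{dt}Y(\gamma)+\Gamma(\dot\gamma,Y)$, and the Christoffel symbols $\Gamma$ are bounded on $B_0$. Hence each of the two Lipschitz constants on a ball in $B_0$ is at most a fixed multiple of the other plus a fixed multiple of $\sup\|Y\|$. Choose $B_L$ of radius at most $1/L$. Since $\hat G(0)=G(0)$, the bound $|\hat G(x)u|_h\le|G(0)u|_h+2$ holds there. Both claims follow.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:track}]
Put $p=\Psi(0)$ and $\varepsilon=2\cdot4^{nq}\Lambda t$. Take $K$ so large that $\varepsilon\le1/\sqrt n$. All maps below lie in $\Fc(4^{nq}t)$, so they satisfy \eqref{near} with constant $\varepsilon$. In particular they are uniformly bi-Lipschitz, and the inverses of a continuous family form a continuous family.

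\textit{One step.} Let $\Psi_s$ be a $t'$-deformation of $\Psi$ with $4t'\le4^{nq}t$ and with track $c=(c^1,\dots,c^n)$. Put $D_j=\max_{[0,1]}|c^j|$ and $D=\max_jD_j$, and fix $i\in[n]$. We construct a $4t'$-deformation of the same map $\Psi$ whose track satisfies
\begin{equation}\label{step}
D_i'\le E,\qquad D_j'\le2D_j+E\quad(j\ne i),\qquad E=12\rho+2\sqrt n\,\varepsilon D.
\end{equation}

Extend the family to $s\in[0,2]$ by $\Psi_{s+1}=\Psi_s\circ\Psi$. The extension is continuous and lies in $\Fc(2t')$. Its track satisfies
\begin{equation}\label{period}
\|c(s+1)-c(s)\|=\|\Psi_s(p)-\Psi_s(0)\|\le2\rho.
\end{equation}
The function $c^i(s)-sp^i$ vanishes at $0$ and $1$. Extend it with period $1$, and approximate it within $\rho$ by a continuous, $1$-periodic, piecewise linear function $b$ that is constant on no interval. By \eqref{period}, $|c^i-b|\le4\rho$ on $[0,2]$.

Let $s_+\in[0,1)$ maximize $b$, and let $s_-\in(s_+,s_++1)$ minimize it. Apply (F3), after rescaling, to the two arcs of $b$ that lead from $s_-$ to $s_+$ and to $s_++1$. We obtain continuous $\alpha,\beta:[0,1]\to[0,2]$ with
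$$\alpha(0)=\beta(0)=s_-,\qquad\alpha(1)=s_+,\qquad\beta(1)=s_++1,\qquad b\circ\alpha=b\circ\beta.$$
Define
$$\Psi'_s=\Psi_{\alpha(s)}^{-1}\circ\Psi_{\beta(s)}\in\Fc(4t').$$
Then $\Psi'_0=\id$ and $\Psi'_1=\Psi_{s_+}^{-1}\circ\Psi_{s_+}\circ\Psi=\Psi$, so this is a deformation of $\Psi$.

Let $w=c\circ\beta-c\circ\alpha$. We have $|w^i|\le8\rho$, and $|w^j|\le2D_j+4\rho$ for every $j$. Since $\Psi_\alpha^{-1}(c(\alpha))=0$, the new track is
$$c'=\Psi_\alpha^{-1}(c(\beta))-\Psi_\alpha^{-1}(c(\alpha)).$$
By \eqref{near}, $\|c'-w\|\le\varepsilon\|w\|\le\varepsilon\sqrt n\,(2D+4\rho)$. This proves \eqref{step}.

\textit{One round.} Perform the step for $i=1,\dots,n$ in turn, starting with size $D$. By \eqref{step}, the quantity $D+4\rho$ grows by a factor of at most $4$ per step. Thus every error $E$ in the round is at most
$$E_*=12\rho+2\sqrt n\,4^n\varepsilon(D+4\rho).$$
The bound for each coordinate is reset to $E_*$ once. In each later step it is at most doubled and increased by $E_*$. The size after the round is therefore at most $2^nE_*\le K_0(\rho+\varepsilon D)$, where $K_0\ge1$ depends only on $n$.

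\textit{Conclusion.} Start with the deformation obtained by stopping the input early, for which $D\le Vt$. After $q$ rounds we have a $4^{nq}t$-deformation of size at most
$$qK_0^q\rho+(K_0\varepsilon)^qVt\le\big(qK_0^q+(2K_04^{nq})^q\big)\rho.$$
Enlarging $K$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:integral}]
Throughout, $C$ denotes constants that depend only on $(M,h,G,x_0)$, and $T$ is small in terms of the same data. If $y\notin\Rc^G(T)$, take $\hat G=G$. So assume $y\in\Rc^G(T)$.

Write $x=(\xi,z)\in\R^m\times\R^{n-m}$. Near $0$, the span of the $g_l$ has a unique smooth frame $X_1,\dots,X_m$ in which the $\xi$-component of $X_j$ is $e_j$. This frame also has step $r$. Let $\phi$ be given by (F2) for it. The covector $d\phi(0)$ is nonzero and annihilates each $X_j(0)$. Hence there is a constant field $Z$ with zero $\xi$-component and $Z\phi(0)=1$. Set
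$$\delta=\min\{T,T^{r-2}\},\qquad\Omega=\{x:\mathrm{dist}(x,\Rc^G(T))<\delta\}\subseteq\B^n(0;CT),$$
where dist is the Euclidean distance. We construct a function $\Phi$ on $\Omega$ whose derivatives along the $g_l$ are small and vanish at the samples.

\textit{A family of inputs.} Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. For $j\in[m]$, let $d_j(s)$ be the distance from $s\in\R$ to the set of $j$-th coordinates of the points of $S\cap\Omega$. This set contains $0$, so $d_j(s)\le|s|$. For $x=(\xi,z)\in\Omega$ and $t\in(0,1]$, define
$$\theta_j(t)=\chi\Big(\frac{d_j(\xi_j)}t\Big),\qquad v_j(t)=-\int_0^{\xi_j}\chi'\Big(\frac{d_j(s)}t\Big)\frac{d_j(s)}{t^2}\,ds.$$
Denote by $\tilde\theta_j,\tilde v_j$ the same functions for a second point $\tilde x\in\Omega$. Then
\begin{equation}\label{inputs}
\|v_j\|_{L^1}\le CT,\quad\|v_j-\tilde v_j\|_{L^1}\le|\xi_j-\tilde\xi_j|,\quad\|v_j\|_{L^\infty}\le CN,\quad\|\theta_j-\tilde\theta_j\|_{L^1}\le|\xi_j-\tilde\xi_j|.
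\end{equation}
The first two bounds hold because $\int_0^1\chi'(a/t)\,a\,t^{-2}\,dt=1$ for $0<a\le1$. The third holds because the integrand defining $v_j$ is at most $C/t$ and is supported on $\{s:t\le d_j(s)\le2t\}$, which has measure at most $2Nt$. The fourth holds because $d_j$ is $1$-Lipschitz and
$$\int_0^\infty|\partial_a\chi(a/t)|\,dt=\int_1^2\chi'(s)\,\frac{ds}s\le1.$$

\textit{The function $\Phi$.} Let $\gamma$ and the row vector $\lambda$ solve
$$\dot\gamma=\sum_iv_iX_i(\gamma),\quad\gamma(0)=x,\qquad\dot\lambda=-\lambda\sum_iv_iDX_i(\gamma),\quad\lambda(1)=d\phi(\gamma(1)),$$
and put $\Phi(x)=\phi(\gamma(1))$. By Gr\"onwall's inequality and the first two bounds in \eqref{inputs}, $\gamma(t)$ and $\lambda(t)$ are bounded by $C$ and are $C$-Lipschitz in $x$, uniformly in $t$. These constants do not depend on $N$.

For an iterated bracket $Y$ of the $X_i$, set $\eta_Y(t)=\lambda(t)Y(\gamma(t))$. Then
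\begin{equation}\label{adjoint}
\eta_Y(1)=Y\phi(\gamma(1)),\qquad\dot\eta_Y=\sum_iv_i\,\eta_{[X_i,Y]}.
\end{equation}
Write $\eta_j=\eta_{X_j}$ and $\eta_{ij}=\eta_{[X_i,X_j]}$. We claim that
\begin{equation}\label{curv}
|\eta_{ij}(t)|\le CT^{r-2}\qquad\text{for }x\in\Omega,\ t\in[0,1].
\end{equation}
First let $x\in\Rc^G(T)$. Then $\gamma(1)$ is reached from $0$ along the $X_i$ by an input of $L^1$ norm at most $CT$. Integrating along that path and using (F2) gives $|X_{i_1}\cdots X_{i_k}\phi|\le CT^{r-k}$ on it, by downward induction from $k=r$. Hence $|\eta_Y(1)|\le CT^{r-k}$ for brackets of length $k\le r$. For length $r$, the function $\eta_Y$ is bounded. A second downward induction, using \eqref{adjoint}, gives $|\eta_Y(t)|\le CT^{r-k}$ for all $t$. This proves \eqref{curv} on $\Rc^G(T)$. It extends to $\Omega$ because $\eta_{ij}(t)$ is $C$-Lipschitz in $x$ and $\delta\le T^{r-2}$.

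\textit{Derivatives of $\Phi$.} Changing $z$ does not change $v$, so the $z$-derivatives of $\Phi$ are the corresponding components of $\lambda(0)$. In particular, $Z\Phi=\lambda(0)Z$ is $C$-Lipschitz and $Z\Phi=1+O(T)\ge1/2$.

Suppose next that $d_k(\xi_k)>0$ for all $k\in[m]$. Near such a point, $\xi\mapsto v$ is continuously differentiable into $L^1$, with $\partial v_j/\partial\xi_j=\dot\theta_j$. Also $\theta_j=1$ near $t=0$ and $\theta_j(1)=0$. The derivative $J$ of $\gamma$ with respect to $x$ in the direction $X_j(x)$ solves
$$\dot J=\sum_iv_iDX_i(\gamma)J+\dot\theta_jX_j(\gamma),\qquad J(0)=X_j(x).$$
Thus $\frac d{dt}(\lambda J)=\dot\theta_j\eta_j$. Integration by parts and \eqref{adjoint} yield
\begin{equation}\label{key}
X_j\Phi(x)=\eta_j(0)+\int_0^1\dot\theta_j\eta_j\,dt=-\sum_i\int_0^1\theta_j\,v_i\,\eta_{ij}\,dt.
\end{equation}

The last expression is defined on all of $\Omega$. By \eqref{inputs} and \eqref{curv}, it is bounded by $CT^{r-1}$. To compare its values at $x$ and $\tilde x$, change one factor at a time. Changing $\theta_j$ costs at most $CNT^{r-2}\|x-\tilde x\|$, changing $v_i$ at most $CT^{r-2}\|x-\tilde x\|$, and changing $\eta_{ij}$ at most $CT\|x-\tilde x\|$. So it is $C\ell$-Lipschitz, where
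$$\ell=NT^{r-2}+T.$$
The gradient of the Lipschitz function $\Phi$ therefore agrees almost everywhere with a Lipschitz function. Consequently $\Phi$ is $\mathcal C^1$, and $X_j\Phi$ equals the last expression in \eqref{key} throughout $\Omega$. At a sample every $\theta_j$ is identically zero, so $X_j\Phi=0$ there.

Each $g_l$ is a smooth combination of the $X_j$. Hence the functions $w_l=g_l\Phi/Z\Phi$ satisfy
\begin{equation}\label{w}
w_l=0\text{ on }S\cap\Omega,\qquad|w_l|\le CT^{r-1},\qquad w_l\text{ is }C\ell\text{-Lipschitz on }\Omega.
\end{equation}
If $\Phi(y)=\Phi(0)$, add to $\Phi$ a small multiple of a smooth bump function that equals $1$ near $y$ and vanishes near $S\setminus\{y\}$. Its gradient vanishes on $S$, so \eqref{w} persists with $C$ doubled. We may thus assume $\Phi(y)\ne\Phi(0)$.

\textit{The system $\hat G$.} Let $\zeta:\R^n\to[0,1]$ be $(2/\delta)$-Lipschitz, equal to $1$ within distance $\delta/2$ of $\Rc^G(T)$, and zero outside $\Omega$. Define
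$$\hat g_l=g_l-\zeta\,w_l\,Z$$
on $\Omega$, and $\hat g_l=g_l$ elsewhere on $M$. Then $\hat G=G$ on $S$ and $\|\hat G-G\|\le CT^{r-1}$. Since $T^{r-1}/\delta=\max\{T^{r-2},T\}\le\ell$, the difference is $C\ell$-Lipschitz in coordinates, and hence on $M$ by Lemma \ref{lem:chart}.

By Gr\"onwall's inequality with the Lipschitz constant of $G$, trajectories of $\hat G$ and $G$ from $0$ under the same input differ by at most $CT^r<\delta/2$ up to time $T$. Those of $\hat G$ therefore stay where $\zeta=1$. There $\hat g_l\Phi=0$ for every $l$, so $\Phi$ is constant along them. It follows that $y\notin\Rc^{\hat G}(T)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ball}}

\begin{proof}[Proof of Theorem \ref{thm:ball}]
Let $K$ be as in Lemma \ref{lem:track}, and set
$$t'=4^{nq}t,\qquad\varepsilon=2\Lambda t',\qquad R=\Big\lceil\frac{n(K+1)+2}{\kappa}\Big\rceil,\qquad Q=n(R+1).$$
Choose $C_1\ge\max\{K,4^{nq}Q\}$ so large that $C_1\Lambda t\le1$ implies $4Q^2K\varepsilon\le1$.

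Let $\Psi^{(j)}\in\Fc(t)$ send $0$ to $p_j$, and let $\Psi^{(j)}_s$ be its deformation from Lemma \ref{lem:track}. Extend it continuously to all real parameters by $\Psi^{(j)}_{s+k}=\Psi^{(j)}_s\circ(\Psi^{(j)})^k$ for $s\in[0,1]$ and $k\in\mathbb Z$. Define the continuous map
$$F(s)=\Psi^{(n)}_{s_n}\circ\cdots\circ\Psi^{(1)}_{s_1}(0),\qquad s\in\B^n(0;R).$$
This is a composition of at most $Q$ maps $\Theta\in\Fc(t')$, so $F(s)$ is reachable within time $Qt'\le C_1t$.

By \eqref{near}, $\|(\Psi^{(j)})^{-1}(0)+p_j\|\le\varepsilon\rho$. Hence each factor satisfies $\|\Theta(0)\|\le K\rho$, as well as $\|\Theta(x)-x-\Theta(0)\|\le\varepsilon\|x\|$. Since $Q\varepsilon\le1$, all intermediate points of the composition have norm at most $3QK\rho$. So $F(s)$ differs from the sum of the vectors $\Theta(0)$ by at most $3Q^2K\varepsilon\rho$. That sum consists of the terms $\lfloor s_j\rfloor p_j$, up to a total error $Q\varepsilon\rho$, and one point of each track. With $P=[p_1\cdots p_n]$, we obtain
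$$\|F(s)-Ps\|\le n(K+1)\rho+4Q^2K\varepsilon\rho\le\big(n(K+1)+1\big)\rho.$$

Let $\|y\|\le\rho$. Since $\|P^{-1}\|\le1/(\kappa\rho)$, the continuous map
$$s\mapsto P^{-1}\big(y-F(s)+Ps\big)$$
sends $\B^n(0;R)$ into itself. By Brouwer's theorem it has a fixed point, and there $F(s)=y$.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}

\begin{proof}[Proof of Proposition \ref{prop}]
We use Wells' extension theorem \cite{wells}. Values $\Phi_i$ and gradients $\omega_i$ at finitely many points $\xi_i$ are interpolated by a function with $L'$-Lipschitz gradient provided that, for all $i,j$,
\begin{equation}\label{wells}
\Phi_j-\Phi_i\le\tfrac12(\omega_i+\omega_j)^T(\xi_j-\xi_i)+\tfrac{L'}4\|\xi_j-\xi_i\|^2-\tfrac1{4L'}\|\omega_j-\omega_i\|^2.
\end{equation}
We also use a discrete inequality of Wirtinger type (cf. \cite{ftt}). A closed polygon with $k\ge2$ sides of lengths $a_i$ has signed area $A$ satisfying
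\begin{equation}\label{iso}
|A|\le\tfrac14\cot(\pi/k)\sum_ia_i^2,
\end{equation}
with equality for the regular polygon. Indeed, if $c_\nu$ are the discrete Fourier coefficients of its vertices, then $A=\frac k2\sum_\nu|c_\nu|^2\sin(2\pi\nu/k)$ and $\sum_ia_i^2=4k\sum_\nu|c_\nu|^2\sin^2(\pi\nu/k)$.

\textit{Too few samples.} Choose $L'\in(1/2,L)$ with $\cot(\pi/N)\le L'-\frac1{4L'}$. Let $\xi_i$ be the distinct projections of the samples, and put $\omega_i=\omega(\xi_i)$. Since $\|\omega_j-\omega_i\|=\|\xi_j-\xi_i\|/2$, the right-hand sides of \eqref{wells} sum around any cycle of distinct points to
$$A+\tfrac14\Big(L'-\tfrac1{4L'}\Big)\sum_ia_i^2.$$
This is nonnegative by \eqref{iso}. A system of difference constraints without a negative cycle is solvable, so suitable values $\Phi_i$ exist. Let $\Phi$ be the interpolating function. The system $\dot\xi=u$, $\dot z=\nabla\Phi(\xi)^Tu$ is consistent and stays on the graph $z=\Phi(\xi)-\Phi(0)$.

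If a point $(\xi,z)\ne0$ lies on this graph, then $\xi\ne0$. Add to $\Phi$ a small multiple of a bump that equals $1$ near $\xi$ and vanishes near all projected samples other than $\xi$. Since $L'<L$, the new system is consistent, and it misses the point. Thus $\Rc_S(T)=\{0\}$.

\textit{Enough samples.} Let $\xi_1=0,\xi_2,\dots,\xi_N$ be the vertices, in counterclockwise order, of a regular polygon of side $a$. Let $\Pi$ be the closed path that goes from each $\xi_i$ to $\xi_{i+1}$ along two segments, by way of
$$\mu_i=\frac{\xi_i+\xi_{i+1}}2+\frac{\omega_i-\omega_{i+1}}{2L}.$$
Within distance $O(a)$ of $0$, the upper $2\times2$ block of a consistent $\hat G$ is $I+O(a)$, and its last row is $O(a)$. So $\xi$ can be made to follow $\Pi$ in time $O(a)$. Along the way $dz=\hat\omega(x)^Td\xi$, where $z=O(a^2)$ and $\|\hat\omega(x)-\omega_i\|\le L\|\xi-\xi_i\|+O(a^2)$ for every $i$. All these estimates are uniform over consistent systems. Up to $O(a^3)$, the gain in $z$ from $\xi_i$ to $\xi_{i+1}$ is at least
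\begin{multline*}
\omega_i^T(\mu_i-\xi_i)+\omega_{i+1}^T(\xi_{i+1}-\mu_i)-\tfrac L2\big(\|\mu_i-\xi_i\|^2+\|\xi_{i+1}-\mu_i\|^2\big)\\
=\tfrac12(\omega_i+\omega_{i+1})^T(\xi_{i+1}-\xi_i)-\tfrac{a^2}4\Big(L-\tfrac1{4L}\Big).
\end{multline*}
The total gain is therefore at least
$$\tfrac{Na^2}4\Big(\cot\tfrac\pi N-L+\tfrac1{4L}\Big)-O(a^3)\ge c'a^2$$
for some $c'>0$ and all small $a$. The same estimate shows that following $\Pi$ backward lowers $z$ by at least $c'a^2$.

Shrinking $\Pi$ continuously to the origin, we see that every consistent system reaches the whole segment $\{0\}\times[-c'a^2,c'a^2]$ in time $O(a)$. From any point of $\B^3(0;c'a^2/2)$, moving $\xi$ straight to $0$ changes $z$ by $O(a^3)$ and thus ends on this segment. Reversing that motion shows that the ball lies in $\Rc_S(T)$ once $a$ is small.
\end{proof}

\end{document}
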